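\documentclass[aps,pre,onecolumn,notitlepage,nofootinbib,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EIs}{E_{\mathrm{Ising}}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{No stable state of the coherent Ising machine at fixed gain $a\ge 1/2$\\ reaches the Sherrington--Kirkpatrick ground-state energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The coherent Ising machine (CIM) replaces binary spins by soft spins, anneals a laser gain, and reads out the signs of the state in which it settles. Simulated and quantum annealing find a ground state when they are run slowly enough. We prove that the CIM has no such guarantee, even for approximate optimization of typical instances. Take Gaussian Sherrington--Kirkpatrick couplings of unit strength, with a hidden ferromagnetic bias of any fixed strength, and fix a gain $a\ge1/2$. Then there is $\delta>0$ such that, with probability exponentially close to one in the number of spins $N$, the signs of \emph{every} local minimum of the CIM energy have Ising energy more than $\delta N$ above the ground state. No schedule that ends by relaxing to a stable state at this gain approaches the optimum, however slow it is. A second theorem gives an extensive gap for the global minima at every fixed gain $a>-2$. It also covers the macroscopically nonzero global minima of any smooth even single-site potential with superquadratic polynomial growth. Both results come from one mechanism: near-optimality constrains the local fields of an Ising configuration, but it leaves unbounded the fields created by unequal amplitudes. The gap is not explicit, and it necessarily tends to zero as the gain diverges.
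\end{abstract}

\maketitle

\section{Limits of annealed analog optimization}\label{sec:intro}

Analog Ising machines attack a discrete optimization problem by embedding it in the energy of a physical system and letting that system relax~\cite{mohseni}. In the coherent Ising machine (CIM)~\cite{wang,mcmahon,honjo} each binary spin becomes the amplitude of an optical parametric oscillator. The amplitude moves in a quartic potential whose two wells deepen as a laser gain $a$ is raised. The gain is increased slowly to a final value, and the signs of the amplitudes are returned as the answer.

The high-dimensional theory of this device has been built around the Sherrington--Kirkpatrick (SK) model~\cite{sk}. Yamamura, Mabuchi and Ganguli~\cite{yamamura} described the evolving landscape with replica and cavity methods, and observed final energies within about $1\%$ of the ground state. Ghimenti, Sriram, Yamamura, Mabuchi and Ganguli~\cite{ghimenti} extended the picture to couplings that favor a hidden configuration. They found that the machine stays close in energy to the global minima of the soft-spin landscape and stops improving when these become rigid. Their SK simulations end at $a=1$.

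This leaves a basic question. Is the remaining error caused by annealing too fast, or is it built into the device? Simulated and quantum annealing reach the optimum if they are given enough time~\cite{geman,morita}. The CIM is known to fail on particular small instances, and the failure is attributed to the unequal amplitudes of the soft spins~\cite{wang,leleu17,leleu19}. Replica calculations suggest that its equilibrium states approach the SK optimum only at large gain~\cite{zhou25,zhou26}. These facts do not settle the question. For any fixed instance the relaxation becomes exact at sufficiently high gain~\cite{wang,yamamura}, and an equilibrium calculation says nothing about the best of exponentially many metastable states. The usual tool for algorithmic lower bounds, the overlap gap property~\cite{gamarnik}, is also unavailable. The unbiased SK model has no overlap gap~\cite{lopatto,chen}, and message passing approximates its ground-state energy arbitrarily well~\cite{montanari}.

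Here we prove that the error is built in. At any fixed gain $a\ge1/2$, and for any fixed strength of the hidden bias, every local minimum of the CIM energy rounds to a configuration that is suboptimal by an extensive amount (Theorem~\ref{thm:local}). This is a statement about the landscape, so it applies to every annealing schedule that ends in a stable state at such a gain, including schedules of exponential duration. It remains true if each oscillator has its own gain in a bounded range above $1/2$, chosen without looking at the couplings. For global minima we prove more. No fixed smooth even single-site potential with superquadratic polynomial growth gives an asymptotically exact relaxation, leaving aside the trivial case of minima at the origin (Theorem~\ref{thm:global}). This bears on two design directions raised in Ref.~\cite{ghimenti}, heterogeneous gains and higher-order self-interactions. To our knowledge these are the first rigorous extensive gaps for the CIM on SK instances that hold uniformly in the running time. The proofs use neither replicas nor the Parisi formula.

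Section~\ref{sec:model} defines the model, and Sec.~\ref{sec:results} gives a heuristic and the two theorems. Section~\ref{sec:transfer} reduces all near-ground states to a typical Gibbs sample. Section~\ref{sec:wall} shows that such a sample leaves certain fields unconstrained. Sections~\ref{sec:local} and~\ref{sec:global} prove the theorems, and Sec.~\ref{sec:dynamics} draws the consequences for annealing. Section~\ref{sec:outlook} discusses what remains open. Three supporting calculations are in the appendices.

\section{Model}\label{sec:model}

Let $W$ be a symmetric $N\times N$ matrix whose entries $W_{ij}$, $i\le j$, are independent centered Gaussians of variance $(1+\delta_{ij})/N$. Given $J_0\ge0$ and a hidden configuration $t\in\{\pm1\}^N$, the couplings and the Ising energy are
\begin{equation}
J=W+\frac{J_0}{N}\,tt^{\mathsf T},\qquad \EIs(s)=-H(s),\qquad H(s)=\tfrac12\,s\cdot Js,\qquad s\in\{\pm1\}^N .
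\end{equation}
For a gain profile $a=(a_1,\dots,a_N)$, and for a general single-site potential $V$, the soft-spin energies are
\begin{equation}\label{eq:energy}
E_a(x)=\sum_i\Big(\frac{x_i^4}{4}-\frac{a_ix_i^2}{2}\Big)-\frac12\,x\cdot Jx,
\qquad
E_V(x)=\sum_iV(x_i)-\frac12\,x\cdot Jx .
\end{equation}
With all $a_i$ equal, $E_a$ is the CIM-SK energy of Ref.~\cite{ghimenti} in the same normalization. The machine follows $\dot x=-\nabla E_a(x)$ while the gain is varied.

We say that $x\in\R^N$ \emph{has signs} $s$ if $s_ix_i\ge0$ for all $i$. For $\delta\ge0$ and $E=E_a$ or $E_V$:
\begin{itemize}
\item $s$ is \emph{$\delta$-optimal} if $\EIs(s)\le\min\EIs+\delta N$;
\item $x$ is a \emph{$\delta$-local minimum} if $|\nabla E(x)|\le\delta\sqrt N$ and $\nabla^2E(x)\succeq-\delta$;
\item $x$ is a \emph{$\delta$-global minimum} if $E(x)\le\min E+\delta N$.
\end{itemize}
Every local minimum in the usual sense is a $0$-local minimum.

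We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell^p$ norm, and $\|\cdot\|$ for the operator norm. Distances between matrices are measured in the Frobenius norm $\|\cdot\|_F$. The vector $\one$ has all entries equal to one, $\circ$ is the entrywise product, and $x_T$ is the restriction of $x$ to a set of sites $T$. The empirical distribution of the entries of $x$ is $L(x)$, and $\dBL$ is the bounded-Lipschitz distance. We measure the heterogeneity of a vector by
\begin{equation}\label{eq:D}
D(w)=\min_{\lambda\in\R}\|w-\lambda\one\|_1=\max\big\{v\cdot w:\ v\in\{0,\pm1\}^N,\ v\cdot\one=0\big\}.
\end{equation}
The minimum is attained at a median. The maximum is attained by taking $v_i=1$ on the $\lfloor N/2\rfloor$ largest entries and $v_i=-1$ on the $\lfloor N/2\rfloor$ smallest.

The constants $c,C>0$ may change from line to line. Unless indicated, they depend only on the parameters fixed in the theorem being proved. In particular they never depend on $N$ or on the auxiliary parameters $\eta,\beta$ introduced below.

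\section{Heuristics and main results}\label{sec:results}

Let $s$ be an Ising ground state, with local fields $h=Js$. At a large uniform gain, the stationary state with signs $s$ would satisfy
\begin{equation}
x\approx\sqrt a\,s+\frac{h}{2\sqrt a},\qquad Jx\approx\sqrt a\,h+\frac{Jh}{2\sqrt a}.
\end{equation}
Optimality aligns $h_i$ with $s_i$, so the first term in $Jx$ holds each spin in its well. The second term is produced by the unequal amplitudes. Nothing in the Ising problem refers to it, so one expects it to have Gaussian tails. But a stationary spin can have sign $s_i$ only if $s_i(Jx)_i\ge-2(a/3)^{3/2}$. A positive fraction of the spins should therefore be pushed into the wrong well.

Three things stand between this picture and a proof. Conditioning on optimality changes the law of $J$ in a complicated way. Among the exponentially many near-ground states, one might happen to avoid the tail. Finally, at gains of order one the expansion fails and the minima may be marginally stable. The conclusion nevertheless holds.

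\begin{theorem}[Local minima]\label{thm:local}
Fix $J_0\ge0$ and $a_{\max}\ge1/2$. There are $\delta>0$ and $N_0$ such that the following holds for $N\ge N_0$ and every deterministic profile $a\in[1/2,a_{\max}]^N$. With probability at least $1-e^{-\delta N}$, no $\delta$-local minimum of $E_a$ has $\delta$-optimal signs. The same probability bound holds simultaneously for all uniform gains in $[1/2,a_{\max}]$.
\end{theorem}

\begin{theorem}[Global minima]\label{thm:global}
Let $V\in C^2(\R)$ be even, and suppose that $V(x)\ge c|x|^p-C$ and $|V''(x)|\le C(1+|x|^{p-2})$ for some $p>2$. Fix $J_0\ge0$ and $c_0>0$. There is $\delta>0$ such that for large $N$, with probability at least $1-e^{-\delta N}$, no $\delta$-global minimum $x$ of $E_V$ with $\|x\|_1\ge c_0N$ has $\delta$-optimal signs.
\end{theorem}

The condition $\|x\|_1\ge c_0N$ excludes states near the origin, whose signs are arbitrary. For the CIM at a uniform gain $a>-2$ it holds automatically for small $c_0$ and $\delta$, with probability tending to one. Indeed, a multiple of the top eigenvector of $W$, which is uniform on the sphere, gives $\min E_a\le-(a+2)^2N/12+o(N)$. Theorem~\ref{thm:global} thus covers every fixed gain in the soft and rigid glassy phases.

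The gap must depend on the gain. Let $x$ be a global minimum at a uniform gain $a\ge4\|J\|$, let $s$ be its signs, and put $d=x-\sqrt a\,s$. Since $(x_i^2-a)^2\ge ad_i^2$,
\begin{equation}\label{eq:largegain}
E_a(x)+\tfrac14Na^2\ \ge\ a\EIs(s)+\tfrac18a|d|^2-\|J\|\sqrt{aN}\,|d|\ \ge\ a\EIs(s)-2\|J\|^2N .
\end{equation}
The left side is at most $a\min\EIs$, so $s$ is $(2\|J\|^2/a)$-optimal.

\section{From near-ground states to Gibbs samples}\label{sec:transfer}

We use the following concentration inequality~\cite{ledoux}. If a probability density on a Euclidean space is proportional to $\exp(-\lambda|w|^2/2-U(w))$ with $U$ convex, then every $1$-Lipschitz function $f$ satisfies $\PP(f\ge\EE f+r)\le e^{-\lambda r^2/2}$.

Fix $\beta\ge1$, and let $G(s)=e^{\beta H(s)}/Z$ be the Gibbs measure. Draw $W$, and then draw a configuration from $G$. Let $\PP_s$ be the law of $W$ given that this configuration is $s$. Its density is proportional to
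\begin{equation}\label{eq:posterior}
\exp\Big(-\frac N4\|W\|_F^2+\beta H(s)-\log Z\Big).
\end{equation}
Here $H(s)$ is affine in $W$ and $\log Z$ is convex. This strong log-concavity is also used in Ref.~\cite{aronow}. The concentration inequality holds with $\lambda=N/2$ for $\PP$, for $\PP_s$, and for $\PP_s$ conditioned on any affine subspace. Applying it to $\pm\dist(\cdot,\Gamma)$ shows that, for each such law $\mathbb Q$,
\begin{equation}\label{eq:blowup}
\mathbb Q(\Gamma)\ge e^{-Nr^2/4}\quad\Longrightarrow\quad \mathbb Q\big(\dist(W,\Gamma)\le2r\big)\ge1-e^{-Nr^2/4}.
\end{equation}

The next lemma says that a robust property of \emph{some} near-ground state is shared by a \emph{typical} low-temperature sample.

\begin{lemma}[Transfer]\label{lem:transfer}
For every $r>0$ there are $\beta\ge1$ and $\delta>0$ such that the following holds for large $N$. Let $\Gamma_s$, $s\in\{\pm1\}^N$, be Borel sets of symmetric matrices with
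\begin{equation}\label{eq:exists}
\PP\big(W\in\Gamma_s\text{ for some $\delta$-optimal }s\big)\ge e^{-\delta N}.
\end{equation}
Then some $s$ satisfies $\PP_s\big(\dist(W,\Gamma_s)\le2r\big)\ge1-e^{-Nr^2/4}$.
\end{lemma}

\begin{proof}
Put $\gamma=r^2/16$ and $Y=\log Z-\beta\max H$. Near-ground states have small entropy: by App.~\ref{app:typical} we can fix $\beta$ so that $\EE Y\le\gamma N/2$ for large $N$. Since $Y$ is $\beta N$-Lipschitz in $W$, we have $\PP(Y\ge\gamma N)\le e^{-N\gamma^2/(16\beta^2)}$.

Take $\delta=\min\{\gamma/\beta,\gamma^2/(32\beta^2)\}$. If $Y\le\gamma N$, every $\delta$-optimal $s$ has $G(s)\ge e^{-2\gamma N}$. Hence
\[
\sum_s\EE[G(s)]\,\PP_s(\Gamma_s)=\EE\sum_sG(s)\,1_{\{W\in\Gamma_s\}}\ge\tfrac12e^{-\delta N}e^{-2\gamma N}\ge e^{-4\gamma N}.
\]
The weights $\EE[G(s)]$ sum to one, so $\PP_s(\Gamma_s)\ge e^{-Nr^2/4}$ for some $s$. Now apply Eq.~\eqref{eq:blowup}.
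\end{proof}

Conjugating by $\diag(s)$ preserves the law of $W$ and the form of the energies in Eq.~\eqref{eq:energy}, and replaces $t$ by $s\circ t$. Our estimates are uniform in $t$. We may therefore assume that the configuration supplied by Lemma~\ref{lem:transfer} is $s=\one$, and we write $\PP_*=\PP_{\one}$.

\section{Fields that optimality leaves free}\label{sec:wall}

\subsection{A bound that is uniform in temperature}

Let $\langle\cdot\rangle$ denote the average over a sample $\sigma$ from $G$, and set
\begin{equation}
R=\frac{\sigma\cdot\one}{N},\qquad \Xi=\beta\langle1-R^2\rangle\in[0,\beta].
\end{equation}
The logarithmic derivative of the density~\eqref{eq:posterior} in the direction $\one\one^{\mathsf T}/N$ is $(N\Xi-\one\cdot W\one)/2$. It has mean zero, so $\EE_*\Xi\le\EE_*\|W\|$. In both applications below, $\PP_*(\|W\|\le3)\to1$. Concentration then gives, for large $N$,
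\begin{equation}\label{eq:Xi}
\EE_*\Xi\le4 .
\end{equation}

Fix a set $T$ of $n$ sites, and condition on the \emph{outer block} $W_{T^cT^c}$. Choose a vector $v$, which may depend on this block, such that
\begin{equation}\label{eq:v}
v\in[-1,1]^N,\qquad v_T=0,\qquad v\cdot\one=0,\qquad |v|^2\ge c_1N
\end{equation}
for some $c_1>0$. Let $u=(Wv)_T$, extended by zero outside $T$, and decompose
\begin{equation}\label{eq:fiber}
W=W^0+\Delta(u),\qquad\Delta(u)=\frac{uv^{\mathsf T}+vu^{\mathsf T}}{|v|^2}.
\end{equation}
This decomposition is orthogonal, and $\|\Delta(u)\|_F^2=2|u|^2/|v|^2$. A \emph{fiber} is the set of matrices with a given $W^0$. We call it \emph{regular} if $\EE_*[\Xi\mid W^0]\le16$.

On a fiber, $H(\sigma)$ depends on $u$ only through the term $(\sigma\cdot u)(\sigma\cdot v)/|v|^2$, which vanishes at $\sigma=\one$. The conditional density of $u$ under $\PP_*$ is therefore $\nu(u)\propto e^{-N|u|^2/(2|v|^2)}/Z$, and
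\begin{equation}\label{eq:score}
-\partial_i\log\nu=\frac{Nu_i+\beta\langle\sigma_i\,(\sigma\cdot v)\rangle}{|v|^2}.
\end{equation}
Because $v\cdot\one=0$, we have $|\sigma\cdot v|\le\min_\pm\|\sigma\mp\one\|_1\le N(1-R^2)$. The second term of the numerator is thus at most $N\Xi$ in absolute value. Averaging Eq.~\eqref{eq:score} gives $|\EE u_i|\le16$ on a regular fiber. Moreover, $\nu$ satisfies the concentration inequality with $\lambda=1$. On a regular fiber we conclude that
\begin{equation}\label{eq:regular}
|\partial_i\log\nu|\le K(|u_i|+\Xi),\qquad \EE\,\Xi\le K,\qquad\EE\,e^{|u_i|}\le K,\qquad\PP(|u|>K\sqrt n)\le e^{-n},
\end{equation}
where $K$ depends only on $c_1$. However low the temperature, selecting the Ising configuration exerts on $u$ a force whose mean size is bounded.

\subsection{No hard wall}

A force of this size cannot confine to a half-line any quantity that responds to $u$ at a positive rate. If $\mathcal F:\R^T\to\R$ is convex and $z=\nabla\mathcal F$, then $z_i$ is nondecreasing in $u_i$. Hence $\partial_iz_i\ge0$ exists almost everywhere.

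\begin{lemma}[No wall]\label{lem:wall}
Fix $c_1,C_1>0$ and a continuous function $\chi:\R\to(0,\infty)$. There is $\eta_0>0$, independent of $N$, $n$ and $\beta$, with the following property. Consider a regular fiber, a convex function $\mathcal F(u)$ with gradient $z$, and a probability measure $\mu$ on $[0,\infty)$ with second moment at most $C_1$. Then the event
\begin{equation}\label{eq:wall}
\dBL\big(L(z),\mu\big)\le\eta_0,\qquad\#\{i\in T:\ \partial_iz_i<\chi(z_i)\}\le\eta_0n
\end{equation}
has conditional probability at most $1-\eta_0/\beta$.
\end{lemma}

\begin{proof}
Otherwise take a sequence of counterexamples with $\eta_0\to0$. By tightness we may assume that the measures $\mu$ converge to a probability measure $\mu_\infty$ on $[0,\infty)$.

Let $f_0$ be smooth and nondecreasing, equal to $-1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $b\in\R$ put $f=f_0(\cdot-b)$ and $F(b)=\int|f|\,\dd\mu_\infty$. Then $F$ is smooth, $F'(b)=\int f'\,\dd\mu_\infty$, $F(-1)=0$, and $F(b)\to1$ as $b\to\infty$.

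The function $f(z_i)$ is bounded and nondecreasing in $u_i$. Integrating by parts and discarding the nonnegative singular part of its derivative gives
\begin{equation}\label{eq:stein}
\EE\big[f'(z_i)\,\partial_iz_i\big]\le-\EE\big[f(z_i)\,\partial_i\log\nu\big]\le K\,\EE\big[|f(z_i)|\,(|u_i|+\Xi)\big].
\end{equation}
We average over $i\in T$ and pass to the limit.

On the left the integrand is nonnegative. Restricting to the event~\eqref{eq:wall}, the lower limit is at least $\chi_bF'(b)$, where $\chi_b=\min_{[b,b+1]}\chi$.

On the right, the average of $|f(z_i)|$ converges to $F(b)$ uniformly on the event~\eqref{eq:wall}. The complement contributes at most $\beta\cdot\eta_0/\beta$ to $\EE\,\Xi$. The term containing $\Xi$ therefore has upper limit at most $K^2F(b)$. For the other term put $m_i=\EE|f(z_i)|$. Splitting $|u_i|$ at the level $\log(1/m_i)$ gives $\EE[|f(z_i)||u_i|]\le m_i\log(1/m_i)+Km_i$. This bound is concave in $m_i$, so altogether
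\begin{equation}
\chi_b\,F'(b)\le KF(b)\log\frac1{F(b)}+2K^2F(b).
\end{equation}
Thus $\log\log(e/F)$ has a bounded derivative on bounded parts of $\{F>0\}$. But it diverges at the left endpoint of this set, which is finite because $F(-1)=0$. This is a contradiction.
\end{proof}

Both theorems are proved by constructing $\mathcal F$ so that $z$ approximates the soft spins $x_T$. These are nonnegative when $x$ has signs $\one$, which contradicts Lemma~\ref{lem:wall}.

\section{Local minima}\label{sec:local}

\subsection{Convexity between stable points}

The CIM energy is not convex on an orthant. For gains at least $1/2$, however, it satisfies the inequality of a convex function between any two points of the orthant at which the Hessian is nonnegative. Put $\varphi(q)=\sqrt{1+q^2}-1$. This function is convex and satisfies
\begin{equation}\label{eq:phi}
\varphi(q)\le\min\{q^2/2,|q|\},\qquad\varphi(q+q')\le2\varphi(q)+2\varphi(q'),\qquad\varphi'(q)^2\le2\varphi(q).
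\end{equation}

\begin{lemma}\label{lem:convex}
There are absolute constants $\kappa\in(0,1)$ and $C$ with the following property. Let $E=E_a$, with all $a_i\ge1/2$ and with any symmetric coupling matrix $J\succeq-2.05$. Suppose that $x,y\in[0.4,\infty)^N$, and that $\nabla^2E(x)$ and $\nabla^2E(y)$ are both $\succeq-\diag(\theta)$ for some $\theta\in[0,0.05]^N$. Then, with $d=y-x$ and $g=\nabla E(y)-\nabla E(x)$,
\begin{equation}\label{eq:convex}
E(y)-E(x)-\nabla E(x)\cdot d\ \ge\ \kappa\sum_i\Big(d_i^4+\frac{\varphi(g_i)}{1+y_i^2}\Big)-C|\theta|^2 .
\end{equation}
\end{lemma}

The proof is in App.~\ref{app:convex}. The quartic term shows that, with high probability, each orthant contains at most one local minimum. No gap in the Hessian spectrum is needed. The term containing $g$ will give the lower bound on the response.

\subsection{Proof of Theorem~\ref{thm:local}}

\emph{Step 1: reduction to a Gibbs sample.} For $\epsilon\le0.01$, let $\Gamma_s(\epsilon)$ be the set of $W$ such that
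\begin{equation}\label{eq:Gamma}
\|W\|\le2+\epsilon,\qquad\min_iW_{ii}\ge-\epsilon,\qquad D(s\circ Js+a)\ge(\tfrac1{20}-\epsilon)N,
\end{equation}
and $E_a$ has an $\epsilon$-local minimum $x$ with signs $s$. Any such $x$ satisfies
\begin{equation}\label{eq:apriori}
|x_i|\ge0.4,\qquad\|x\|_6^6\le CN .
\end{equation}
The first bound follows from the diagonal of the Hessian, which gives $3x_i^2\ge a_i-2\epsilon$. The second follows from the gradient condition, which gives $\|x\|_6^3\le C|x|+\sqrt N$. Consequently the $(\epsilon/C)$-neighborhood of $\Gamma_s(\epsilon/2)$ is contained in $\Gamma_s(\epsilon)$. By App.~\ref{app:typical}, the conditions~\eqref{eq:Gamma} hold for all $s$ outside an event of exponentially small probability.

Let $\eta>0$ be a small constant, chosen at the end. It suffices to rule out Eq.~\eqref{eq:exists} for the sets $\Gamma_s(\eta/2)$, with $\beta$ and $\delta$ given by Lemma~\ref{lem:transfer} for $r=\eta/C$. If Eq.~\eqref{eq:exists} held for some gain profiles along a sequence $N\to\infty$, that lemma would give
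\begin{equation}\label{eq:assume}
\PP_*\big(\Gamma_{\one}(\eta)\big)\to1 .
\end{equation}
We derive a contradiction from this. Below, $o(1)$ refers to this sequence, with $\eta$ and $\beta$ fixed.

\emph{Step 2: the amplitudes are unequal.} We claim that $D(x)\ge cN$ for the minimum $x$ above. Let $m\in[0.4,C]$ be a median of $x$, and write $D(x)=\zeta N$. H\"older's inequality and Eq.~\eqref{eq:apriori} give $|x-m\one|\le C\zeta^{2/5}\sqrt N$. Hence $\|\nabla E_a(m\one)\|_1\le(\eta+C\zeta^{2/5})N$. On the other hand, $\nabla E_a(m\one)=m(m^2\one-a-J\one)$ has $\ell^1$ norm at least $0.016N$ by Eq.~\eqref{eq:Gamma}. Since $\eta\le0.01$, the claim follows.

\emph{Step 3: choice of a fiber.} Let $n=\lceil\eta N\rceil$. For a fixed vector satisfying Eq.~\eqref{eq:apriori}, a uniformly random set $T$ of size $n$ satisfies
\begin{equation}\label{eq:sample}
|x_T|^2\le Cn,\qquad\dBL\big(L(x_T),L(x_{T^c})\big)\le\eta
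\end{equation}
with probability $1-o(1)$. This follows from Chebyshev's inequality for sampling without replacement, uniformly in $x$. Let $\Gamma'$ be the set of $W\in\Gamma_{\one}(\eta)$ for which $x$ can be chosen to satisfy Eq.~\eqref{eq:sample}. By averaging, we can fix a deterministic $T$ with $\PP_*(\Gamma')\to1$. By Eq.~\eqref{eq:Xi} and Markov's inequality, we can then fix an outer block given which $\Gamma'$ has probability $1-o(1)$ and $\Xi$ has mean at most $8$.

For each $W\in\Gamma'$ with this block, consider $x_{T^c}$ as a state of the subsystem $T^c$. The energy of the subsystem depends only on the block. Its gradient at $x_{T^c}$ has norm at most $\eta\sqrt N+\|J\||x_T|\le C\sqrt{\eta N}$, and its Hessian there is $\succeq-\eta$. Let $x^0$ be one of these vectors $x_{T^c}$. For any other, apply Lemma~\ref{lem:convex} in both orders and add. With $d=x_{T^c}-x^0$ this gives $|d|^4/N\le\sum_id_i^4\le C\sqrt{\eta N}\,|d|+C\eta^2N$. Therefore
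\begin{equation}\label{eq:close}
|x_{T^c}-x^0|\le C\eta^{1/6}\sqrt N .
\end{equation}

By Step 2 and Eq.~\eqref{eq:sample}, $D(x^0)\ge cN-Cn\ge cN/2$. Let $v$ be the maximizer for $x^0$ described below Eq.~\eqref{eq:D}, extended by zero on $T$. It satisfies Eq.~\eqref{eq:v} with $c_1=1/2$. Put
\[
\rho=\frac{v\cdot x^0}{|v|^2}\in[c,C],\qquad\mu=L(x^0).
\]
Using Markov's inequality again, fix a regular fiber on which $\Gamma'$ has probability $1-o(1)$. Call $u$ \emph{good} if $W^0+\Delta(u)\in\Gamma'$ and $|u|\le K\sqrt n$. By Eq.~\eqref{eq:regular}, $u$ is good with probability $1-o(1)$.

\emph{Step 4: $u$ acts as an external field.} Let $E^0$ be the energy $E_a$ with $W$ replaced by $W^0$. For good $u$ and its minimum $x$,
\begin{equation}
\nabla E^0(x)=\rho u+e,\qquad e=\nabla E_a(x)+\Big(\frac{v\cdot x}{|v|^2}-\rho\Big)u+\frac{u\cdot x}{|v|^2}\,v .
\end{equation}
Equations~\eqref{eq:sample} and~\eqref{eq:close} give $|e_T|\le C\eta^{1/6}\sqrt n$ and $|e_{T^c}|\le C\eta\sqrt N$. Also, for every vector $w$,
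\[
|w\cdot\Delta(u)w|\le C\sqrt\eta\,|w_T||w_{T^c}|\le C\eta^{1/4}|w_T|^2+C\eta^{3/4}|w_{T^c}|^2 .
\]
Hence $\nabla^2E^0(x)\succeq-\diag(\theta)$, where $\theta_i=C\eta^{1/4}$ on $T$ and $\theta_i=C\eta^{3/4}$ elsewhere. By H\"older's inequality, all these errors are small compared with $n$:
\begin{equation}\label{eq:errors}
\sum_i|e_i|^{4/3}+|e_T|^2+|\theta|^2\le C\eta^{2/9}n .
\end{equation}
The coupling matrix of $E^0$ is $\succeq-2-\eta-C\sqrt\eta$. For small $\eta$, Lemma~\ref{lem:convex} therefore applies to $E^0$ on the compact set
\[
\mathcal S=\big\{y\in[0.4,\infty)^N:\ \|y\|_6^6\le CN,\ \nabla^2E^0(y)\succeq-\diag(\theta)\big\}.
\]
This set does not depend on $u$, and it contains the minimum $x$ of every good $u$.

\emph{Step 5: a convex extension.} The minimum $x$ is defined only for good $u$. We extend it to all $u$, adapting the interpolation of smooth convex functions in Ref.~\cite{taylor}. Define
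\begin{equation}\label{eq:F}
\mathcal F(u)=\frac1\rho\max_{y\in\mathcal S}\Psi_y(u),\qquad
\Psi_y(u)=\rho\,u\cdot y-E^0(y)+\frac\kappa4\sum_{i\in T}\frac{\varphi(q_i)}{1+y_i^2},\qquad q=\rho u-\nabla E^0(y).
\end{equation}
Each $\Psi_y$ is convex in $u$, so $\mathcal F$ is convex. If $y$ is a maximizer at $u$, then $\Psi_y/\rho$ touches $\mathcal F$ from below at $u$. For almost every $u$, the gradient $z=\nabla\mathcal F$ therefore satisfies
\begin{equation}\label{eq:z}
z_i=y_i+\frac\kappa4\,\frac{\varphi'(q_i)}{1+y_i^2},\qquad\partial_iz_i\ge\frac{\kappa\rho}4\,\frac{\varphi''(q_i)}{1+y_i^2}.
\end{equation}

Now let $u$ be good, with minimum $x$ and maximizer $y$. Put $d=y-x$ and $\Phi=\sum_{i\in T}\varphi(q_i)/(1+y_i^2)$. From $\Psi_y(u)\ge\Psi_x(u)\ge\rho u\cdot x-E^0(x)$ we get
\[
E^0(y)-E^0(x)-\nabla E^0(x)\cdot d\le\tfrac\kappa4\Phi-e\cdot d .
\]
In the notation of Lemma~\ref{lem:convex}, $q=-g-e$. By Eq.~\eqref{eq:phi}, the left side is thus at least $\kappa\sum_id_i^4+\frac\kappa2(\Phi-|e_T|^2)-C|\theta|^2$. Young's inequality gives $|e\cdot d|\le\frac\kappa2\sum_id_i^4+C\sum_i|e_i|^{4/3}$. With Eq.~\eqref{eq:errors} we obtain
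\begin{equation}\label{eq:small}
\sum_id_i^4+\Phi\le C\eta^{2/9}n .
\end{equation}

We check the two conditions in Eq.~\eqref{eq:wall}. First, Eqs.~\eqref{eq:phi} and~\eqref{eq:z} give $|z-y_T|^2\le C\Phi$. Combining this with Eqs.~\eqref{eq:sample}, \eqref{eq:close} and~\eqref{eq:small} yields $\dBL(L(z),\mu)\le C\eta^{1/18}$. Second, $\sum_{i\in T}(1+y_i^2)\le Cn$. By Cauchy--Schwarz, at most $C\sqrt{n\Phi}\le C\eta^{1/9}n$ sites of $T$ have $|q_i|>1$. At all other sites, Eq.~\eqref{eq:z} gives $\partial_iz_i\ge c/(1+z_i^2)$.

Apply Lemma~\ref{lem:wall} with $\chi(z)=c/(1+z^2)$. None of its input constants depends on $\eta$ or $\beta$, so we may choose $\eta$ with $C\eta^{1/18}\le\eta_0$. The event~\eqref{eq:wall} then has probability $1-o(1)$ at fixed $\beta$. This contradicts the lemma and proves the theorem for a given profile.

Finally, by Eq.~\eqref{eq:apriori}, a $\delta$-local minimum at uniform gain $a$ is a $(\delta+C|a-a'|)$-local minimum at uniform gain $a'$. A union bound over a finite grid of gains gives the simultaneous statement, after decreasing $\delta$. \qed

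\section{Global minima for general nonlinearities}\label{sec:global}

In this section $E=E_V$. An orthant may now contain many low-lying states, so Eq.~\eqref{eq:close} is unavailable. We show instead that the amplitude fluctuations of these states correlate with a bounded number of directions.

If $\|W\|\le3$, every $1$-global minimum lies in a fixed ball $\mathcal B=\{x:\|x\|_p^p\le CN\}$, because $\min E\le NV(0)$. Given $s$, write $\bar x=x\cdot s/N$ and $\xi(x)=x-\bar xs$. Call a tuple $(x^1,\dots,x^j)$ in $\mathcal B$ \emph{$k$-scattered around $s$} if
\begin{equation}\label{eq:scattered}
\bar x^\alpha\ge c_0/2\ \text{ for all }\alpha,\qquad|\xi(x^\alpha)\cdot\xi(x^{\alpha'})|\le N/k\ \text{ for }\alpha\ne\alpha'.
\end{equation}

\begin{lemma}\label{lem:scatter}
There are an integer $k$ and $\epsilon_0\in(0,1)$ such that for large $N$, with probability at least $1-e^{-cN}$, no $k$-tuple of $\epsilon_0$-global minima is $k$-scattered around any $s$.
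\end{lemma}

The proof is in App.~\ref{app:scatter}. Such a tuple would be centered on a state of uniform amplitude, and its energy could be lowered by enlarging the spins with strong local fields.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\emph{Step 1: reduction to a Gibbs sample.} For small $\epsilon$, let $\Gamma_s(\epsilon)$ now be the set of $W$ with three properties:
\begin{itemize}
\item $\|W\|\le2+\epsilon$;
\item no $k$-tuple of $(\epsilon_0-\epsilon)$-global minima is $k$-scattered around $s$;
\item some $\epsilon$-global minimum $x$ has signs $s$ and $\|x\|_1\ge c_0N$.
\end{itemize}
On $\mathcal B$ the energy is $CN$-Lipschitz in $W$. Hence the $(\epsilon/C)$-neighborhood of $\Gamma_s(\epsilon/2)$ lies in $\Gamma_s(\epsilon)$. By Lemmas~\ref{lem:transfer} and~\ref{lem:scatter}, it suffices to rule out $\PP_*(\Gamma_{\one}(\eta^2))\to1$ along a sequence $N\to\infty$, for one small constant $\eta$ and fixed $\beta$. Suppose that this limit holds.

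\emph{Step 2: choice of a fiber.} Let $n=\lceil\eta N\rceil$. Since $p>2$, the squared entries of vectors in $\mathcal B$ are uniformly integrable. Sampling as before, we can fix $T$ of size $n$ such that the event $\Gamma'\subset\Gamma_{\one}(\eta^2)$ on which $x$ can be chosen with $|x_T|^2\le Cn$ has probability $1-o(1)$. Fix an outer block given which $\Gamma'$ has probability at least $1/2$ and $\Xi$ has mean at most $8$.

The energy of a vector that vanishes on $T$ depends only on this block. Let $E_{\rm out}$ be the minimum energy of such vectors, and put
\[
\mathcal X=\big\{y\in\mathcal B:\ y_T=0,\ \bar y\ge c_0/2,\ E(y)\le E_{\rm out}+\epsilon_0N/4\big\}.
\]
For $W\in\Gamma'$ with this block, let $\hat x$ be $x$ with its entries in $T$ set to zero. Since $V$ is bounded below, $E(\hat x)\le\min E+C\sqrt\eta\,N$. For small $\eta$ it follows that $\hat x\in\mathcal X$, and that every member of $\mathcal X$ is an $(\epsilon_0/2)$-global minimum. A maximal $k$-scattered tuple $(x^1,\dots,x^j)$ in $\mathcal X$ therefore has $j<k$. Fix one. By maximality, each $\hat x$ satisfies
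\[
|\xi(\hat x)\cdot x^\alpha|=|\xi(\hat x)\cdot\xi(x^\alpha)|>N/k\qquad\text{for some }\alpha\le j .
\]

Clip the entries of $x^\alpha$ to $[-\ell,\ell]$ to obtain $w^\alpha$. Then $|x^\alpha-w^\alpha|^2\le C\ell^{2-p}N$, so $|\xi(\hat x)\cdot w^\alpha|\ge N/(2k)$ for a large constant $\ell$. On $T^c$, subtract from $w^\alpha$ its mean over $T^c$ and divide by $2\ell$. Call the result $v^\alpha$, with $v^\alpha_T=0$. We have $2\ell\,v^\alpha\cdot x=\xi(\hat x)\cdot w^\alpha+O(\eta N)$, so $|v^\alpha\cdot x|\ge cN$. As $|x|^2\le CN$, the vector $v^\alpha$ satisfies Eq.~\eqref{eq:v} with a constant $c_1$ independent of $\eta$.

The probability measures on $[0,\infty)$ with second moment at most $C$ have a finite $\eta$-net for $\dBL$. By the pigeonhole principle we can choose $v\in\{\pm v^\alpha\}$, a number $\rho\in[c,C]$ and a member $\mu$ of this net with the following property. With conditional probability bounded below independently of $N$, we have $\|W\|\le2+\eta^2$ and the closed set
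\[
\mathcal Y=\big\{y:\ |\rho(y)-\rho|\le\eta,\ \dBL(L(y_T),\mu)\le\eta\big\},\qquad\rho(y)=\frac{v\cdot y}{|v|^2},
\]
contains an $\eta^2$-global minimum. Apply Eq.~\eqref{eq:blowup} conditionally on the block. With conditional probability $1-o(1)$, we then have $\|W\|\le3$ and $\mathcal Y$ contains a $2\eta^2$-global minimum. Call such $W$ good, and fix a regular fiber on which $W$ is good with probability $1-o(1)$.

\emph{Step 3: the response.} On this fiber $E(y)=E^0(y)-\rho(y)\,u\cdot y$, with $E^0$ independent of $u$. The function
\[
\mathcal F(u)=\frac1\rho\max_{y\in\R^N}\big[-E(y)-\dist(y,\mathcal Y)^2\big]
\]
is finite and convex. For almost every $u$ its gradient is $z=(\rho(y)/\rho)\,y_T$, where $y$ is a maximizer. If $W$ is good, then $\dist(y,\mathcal Y)^2\le2\eta^2N\le2\eta n$. Hence $|\rho(y)-\rho|\le C\eta$ and $\dBL(L(z),\mu)\le C\sqrt\eta$.

Let $y'$ be a point of $\mathcal Y$ nearest to $y$. Then $y$ also maximizes the $C^2$ function $-E(\cdot)-|\cdot-y'|^2$. For $i\in T$, the second derivative of this function in the $i$th coordinate is at least $-\Lambda_i$ at $y$, where $\Lambda_i=C(1+|y_i|^{p-2})$. Increase $u_i$ by $\tau$, and test the maximum by increasing $y_i$ by $\tau\rho(y)/\Lambda_i$. This leaves $\rho(y)$ unchanged, and shows that $\rho\mathcal F$ increases by at least
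\[
\tau\rho(y)y_i+\frac{\tau^2\rho(y)^2}{2\Lambda_i}+o(\tau^2).
\]
Thus $\partial_iz_i\ge c/(1+|z_i|^{p-2})$ for all $i\in T$ and almost every good $u$. For small $\eta$ this contradicts Lemma~\ref{lem:wall}.
\end{proof}

\section{Consequences for the annealed dynamics}\label{sec:dynamics}

\begin{corollary}[No adiabatic theorem at bounded gain]\label{cor:anneal}
Fix $J_0\ge0$ and $a_{\max}\ge1/2$, and let $\delta$ be as in Theorem~\ref{thm:local}. For large $N$, the following holds with probability at least $1-e^{-\delta N}$. Take any bounded, piecewise continuous schedule of uniform gains that is eventually constant, with final value in $[1/2,a_{\max}]$. The schedule may depend on $N$ and $J$. Then, from Lebesgue-almost every initial condition, the CIM converges to a state whose signs satisfy $\EIs(s)>\min\EIs+\delta N$.
\end{corollary}

\begin{proof}
Once the gain is constant, the dynamics is the gradient flow of a coercive polynomial. Every trajectory converges to a critical point, by the \L{}ojasiewicz inequality~\cite{absil}. By the center-stable manifold theorem, the points that converge to a critical point with a negative Hessian eigenvalue form a null set~\cite{lee}. The earlier evolution is a diffeomorphism onto its image, so the preimage of this set is also null. All other trajectories converge to $0$-local minima, to which Theorem~\ref{thm:local} applies.
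\end{proof}

On a typical large instance, the probability that such a run ends in a ground state is therefore exactly zero, for any initial law with a density. Restarts do not help. The conclusion of Theorem~\ref{thm:local} applies equally to noisy, inertial or nongradient dynamics, provided that the readout is taken at a $\delta$-local minimum with gain in $[1/2,a_{\max}]$.

Theorem~\ref{thm:local} also attaches a cost to the freezing reported in Refs.~\cite{yamamura,ghimenti}. Suppose that a trajectory passes through a $\delta$-local minimum at a gain in $[1/2,a_{\max}]$, and that the gain is afterwards raised without bound. Flipping $m$ spins changes $\EIs$ by at most $2\|J\|\sqrt{mN}$. Unless at least $\delta^2N/(16\|J\|^2)$ spins change sign later, the final gap is still at least $\delta N/2$. Thus, if adiabatic annealing freezes at a gain independent of $N$, it freezes at an extensively suboptimal energy.

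Theorem~\ref{thm:global} covers the opposite idealization, a machine that always finds the global minimum of its soft-spin energy. Sufficiently slow annealing of the noise at a fixed gain, the protocol favored in Ref.~\cite{zhou26}, aims at this limit. It too is extensively suboptimal at every fixed gain $a>-2$.

\section{Outlook}\label{sec:outlook}

We have shown that amplitude heterogeneity is an extensive obstruction on typical SK instances. It affects all local minima at bounded gains $a\ge1/2$, and the nontrivial global minima for a broad class of smooth nonlinearities. The proof also indicates how a design can avoid it. Lemma~\ref{lem:wall} needs each amplitude to respond to its field at a positive rate. This fails for clipped amplitudes, in line with the good performance reported for clipped machines~\cite{zhou25,zhou26}. Theorem~\ref{thm:local} needs gains that do not depend on the couplings, which fails under site-by-site feedback~\cite{leleu17,leleu19}. Such feedback must carry an extensive amount of information, since a union bound extends the theorem to any fixed library of $e^{\delta N/2}$ profiles in $[1/2,a_{\max}]^N$.

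The obstruction also requires heterogeneous local fields, which planted benchmarks can lack. In the Wishart planted ensemble~\cite{hamze}, the second model of Ref.~\cite{ghimenti}, the coupling matrix is $\alpha I-M$ up to a vanishing diagonal error. Here $\alpha$ is the pattern ratio, $M\succeq0$ and $Mt=0$. For $a>-\alpha$ the CIM energy is then $\frac14\sum_i(x_i^2-a-\alpha)^2+\frac12x\cdot Mx$, up to a constant and this error. So $\sqrt{a+\alpha}\,t$ is an $o(1)$-global minimum with exactly optimal signs. That benchmark cannot detect the effect studied here.

Several questions remain. First, we have not treated general local minima at gains below $1/2$, where our proof of Lemma~\ref{lem:convex} does not apply, nor readouts taken far from stationarity. Second, $\delta$ is not explicit. The heuristic of Sec.~\ref{sec:results} suggests that the best local minimum has a gap of order $e^{-\Theta(a^4)}$ at large gain, far below the error seen in simulations. Third, Eq.~\eqref{eq:largegain} shows that no statement about all minima can be uniform in the final gain. A uniform gap for the noiseless adiabatic dynamics would follow from Theorem~\ref{thm:local} together with a proof that the dynamics freezes at a finite gain. We have not proved such freezing.

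\appendix

\section{Typical properties of the couplings}\label{app:typical}

\emph{The conditions in Eq.~\eqref{eq:Gamma}.} For fixed $\epsilon>0$, the bounds on $\|W\|$ and $\min_iW_{ii}$ fail with exponentially small probability. This follows from $\EE\|W\|\to2$ and Gaussian concentration. We claim that, for any deterministic vector $a$ with bounded entries,
\begin{equation}\label{eq:spread}
D(s\circ Js+a)\ge N/20\quad\text{for all }s\in\{\pm1\}^N
\end{equation}
with probability at least $1-e^{-cN}$.

For fixed $s$, the vector $w=s\circ Js+a$ is Gaussian with covariance $I+\one\one^{\mathsf T}/N$. Its density is therefore at most $(2\pi)^{-N/2}$. If $\|W\|\le3$, its medians lie in $[-C,C]$. A failure of Eq.~\eqref{eq:spread} then implies $\|w-\lambda\one\|_1\le N/10$ for some $\lambda$ in a grid of bounded size. The $\ell^1$ ball of this radius has volume $(N/5)^N/N!\le(e/5)^N$. The union bound over $s$ and $\lambda$ is at most $C\,[2e/(5\sqrt{2\pi})]^N\le C\,2^{-N}$.

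\emph{Entropy of near-ground states.} We show that $\limsup_N\EE Y/N\to0$ as $\beta\to\infty$, where $Y=\log Z-\beta\max H$. The perturbation argument is of a kind familiar from the study of multiple peaks~\cite{chatterjee,ding}. Let $\mathcal N$ be the set of $\beta^{-1}$-optimal configurations. Then $Y\le\log(|\mathcal N|+2^Ne^{-N})\le\log(2|\mathcal N|)$.

Let $W'$ be an independent copy of $W$, and put $\tau=\beta^{-1/2}$. Replacing $W$ by $\sqrt{1-\tau^2}\,W+\tau W'$ leaves $\EE\max H$ unchanged. Testing the new maximum on $\mathcal N$ gives
\begin{equation}\label{eq:width}
\tau\,\EE\max_{s\in\mathcal N}\tfrac12\,s\cdot W's\le\frac N\beta+\frac{\tau^2N}2\,\EE\|W\|\le\frac{3N}\beta .
\end{equation}

Fix $\gamma>0$. Choose $\zeta>0$ so small that, for large $N$, each $s$ has at most $e^{\gamma N/2}$ configurations $s'$ with $|s\cdot s'|>(1-\zeta)N$. If $|\mathcal N|\ge e^{\gamma N}$, then $\mathcal N$ contains at least $e^{\gamma N/2}$ points with pairwise $|s\cdot s'|\le(1-\zeta)N$. Between any two of them, the increment of $s\cdot W's/2$ has variance $N-(s\cdot s')^2/N\ge\zeta N$.

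Sudakov's inequality~\cite{lt} states that $m$ centered jointly Gaussian variables, whose increments all have variance at least $\varsigma^2$, have expected maximum at least $c\varsigma\sqrt{\log m}$. Given $W$, the expected maximum in Eq.~\eqref{eq:width} is thus at least $cN\sqrt{\zeta\gamma}$ when $|\mathcal N|\ge e^{\gamma N}$. It is nonnegative in every case. Hence $\PP(|\mathcal N|\ge e^{\gamma N})\le C(\beta\zeta\gamma)^{-1/2}$, and
\[
\limsup_N\ \EE Y/N\le\gamma+C(\beta\zeta\gamma)^{-1/2}.
\]
Let $\beta\to\infty$ and then $\gamma\to0$.

\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}

A cubic polynomial is convex on the region where its Hessian is nonnegative, because the Hessian is affine~\cite{ahmadi}. The quartic term spoils this, and we must show that its contribution is dominated.

First take $\theta=0$, under the weaker assumption $J\succeq-2.1$. Write $M_x=\nabla^2E(x)$ and $M_y=\nabla^2E(y)$. Expanding the quartic gives the identity
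\begin{equation}\label{eq:bregman}
E(y)-E(x)-\nabla E(x)\cdot d=Q-\frac14\sum_id_i^4,\qquad Q=\frac13\,d\cdot M_xd+\frac16\,d\cdot M_yd .
\end{equation}
If $0\preceq M\preceq\Lambda$ with $\Lambda$ positive definite, then $M\Lambda^{-1}M\preceq M$. We apply this to $M_x\preceq\diag(3x_i^2+1.6)$, and likewise to $M_y$. With $m=M_xd$ and $m'=M_yd$, this gives
\begin{equation}\label{eq:Q}
Q\ge\sum_i\Big[\frac{m_i^2}{9x_i^2+4.8}+\frac{m_i'^2}{18y_i^2+9.6}\Big]\ge\sum_i\frac{(m_i'-m_i)^2}{9(x_i^2+2y_i^2+1.6)}=\sum_i\frac{(x_i+y_i)^2\,d_i^4}{x_i^2+2y_i^2+1.6}.
\end{equation}
The second step is Cauchy--Schwarz, and the last uses $m_i'-m_i=3(x_i+y_i)d_i^2$. For $x_i,y_i\ge0.4$,
\[
(x_i+y_i)^2-0.3\,(x_i^2+2y_i^2+1.6)=0.7x_i^2+0.4y_i^2+2x_iy_i-0.48\ge0.016 .
\]
Hence $Q\ge0.3\sum_id_i^4$, and the left side of Eq.~\eqref{eq:bregman} is at least $Q/6$.

Next, $g_i=m_i'-\omega_i$, where $0\le\omega_i=(x_i+2y_i)d_i^2\le(3y_i+|d_i|)d_i^2$. Use $\varphi(\omega_i)\le\omega_i^2$ when $|d_i|\le1$, and $\varphi(\omega_i)\le\omega_i$ otherwise. In both cases $\varphi(\omega_i)\le C(1+y_i^2)d_i^4$. By Eqs.~\eqref{eq:phi} and~\eqref{eq:Q},
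\[
\sum_i\frac{\varphi(g_i)}{1+y_i^2}\le\sum_i\frac{m_i'^2}{1+y_i^2}+C\sum_id_i^4\le CQ .
\]
This proves the case $\theta=0$.

For general $\theta$, apply this case to $E(x)+\frac12\sum_i\theta_ix_i^2$, whose coupling matrix is $J-\diag(\theta)\succeq-2.1$. The left side of Eq.~\eqref{eq:convex} increases by $\frac12\sum_i\theta_id_i^2$, and $g_i$ becomes $g_i+\theta_id_i$. By Eq.~\eqref{eq:phi}, $\varphi(g_i)\le2\varphi(g_i+\theta_id_i)+\theta_i^2d_i^2$. After halving $\kappa$, we obtain Eq.~\eqref{eq:convex} with the error term $C\sum_i\theta_id_i^2$. This term is at most $\frac\kappa2\sum_id_i^4+C|\theta|^2$, so halving $\kappa$ again completes the proof. \qed

\section{Proof of Lemma~\ref{lem:scatter}}\label{app:scatter}

We use the uniform concentration of energies averaged over many nearly orthogonal states, an idea due to Subag~\cite{subag}; see also Ref.~\cite{cps}. Let $\tau\in(0,1)$. The constants in this appendix do not depend on $\tau$ or $k$.

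Consider a $k$-tuple that is $k$-scattered around $s$, and write $\xi^\alpha=\xi(x^\alpha)$. The Gram matrix of the $\xi^\alpha$ has operator norm at most $CN$. Hence, for every $w\in\R^N$,
\begin{equation}\label{eq:bessel}
\sum_\alpha(w\cdot\xi^\alpha)^2\le CN|w|^2,\qquad\Big\|\sum_\alpha\xi^\alpha(\xi^\alpha)^{\mathsf T}\Big\|_F\le CN\sqrt k .
\end{equation}
For $y\in\{0,\pm1\}^N$ with $y\cdot s=0$, and for an integer $\lambda$ with $|\lambda|\le CN$, put
\[
S_{y,\lambda}=\frac1k\sum_\alpha\Big[\lambda(\bar x^\alpha)^2+\frac12\,\xi^\alpha\cdot W\xi^\alpha-\sum_iV(x_i^\alpha+\tau y_i)\Big].
\]
Let $\Theta(s,y,\lambda)$ be the maximum of $S_{y,\lambda}$ over all such tuples. The set of tuples is compact and does not depend on $W$. If it is empty, there is nothing to prove.

By Eq.~\eqref{eq:bessel}, $\Theta$ is $(CN/\sqrt k)$-Lipschitz in $W$. There are at most $CN6^N$ triples $(s,y,\lambda)$. Concentration and a union bound show that, with probability at least $1-e^{-N}$, all of them satisfy $|\Theta-\EE\Theta|\le CN/\sqrt k$.

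Since $y\cdot s=0$, some signed permutation of the sites fixes $s$ and maps $y$ to $-y$. It preserves the law of $W$, and $V$ is even, so $\EE\Theta(s,y,\lambda)=\EE\Theta(s,-y,\lambda)$. The bound on $V''$ gives $S_{y,\lambda}+S_{-y,\lambda}\ge2S_{0,\lambda}-C\tau^2N$ for every tuple. On the concentration event we therefore have
\begin{equation}\label{eq:Theta}
\Theta(s,y,\lambda)\ge\Theta(s,0,\lambda)-C(\tau^2+k^{-1/2})N .
\end{equation}

Assume in addition that $\|W\|\le3$ and that Eq.~\eqref{eq:spread} holds with $a=0$. Given $s$, take $\lambda=\lfloor H(s)\rfloor$. Expand the coupling energy at $x^\alpha+\tau y=\bar x^\alpha s+\tau y+\xi^\alpha$. By Eq.~\eqref{eq:bessel}, the terms linear in $\xi^\alpha$ and the term $J_0(t\cdot\xi^\alpha)^2/(2N)$ have averages $O(N/\sqrt k)$. For large $N$, and for every tuple and every admissible $y$, this gives
\begin{equation}\label{eq:expand}
-\frac1k\sum_\alpha E(x^\alpha+\tau y)=S_{y,\lambda}+\tau\,(y\cdot Js)\,\frac1k\sum_\alpha\bar x^\alpha+O\big((\tau^2+k^{-1/2})N\big).
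\end{equation}

Suppose that some tuple consists of $\epsilon_0$-global minima. Equation~\eqref{eq:expand} with $y=0$ gives
\[
\Theta(s,0,\lambda)\ge-\min E-\epsilon_0N-C(\tau^2+k^{-1/2})N .
\]
By Eqs.~\eqref{eq:D} and~\eqref{eq:spread}, some admissible $y$ has $y\cdot Js\ge N/20$. Apply Eq.~\eqref{eq:expand} to a tuple attaining $\Theta(s,y,\lambda)$. Its left side is at most $-\min E$. Using Eq.~\eqref{eq:Theta} and $\bar x^\alpha\ge c_0/2$, we obtain
\[
\frac{c_0\tau}{40}\le\epsilon_0+C(\tau^2+k^{-1/2}).
\]
This is false if we choose $\tau$ small, then $k$ large and $\epsilon_0$ small. \qed

\end{document}
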